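# On the Complexity of Constructing a D.C. Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a function on the unit cube of fixed dimension $n$ which is known to be a difference of two convex 1-Lipschitz functions, but is not given in this form. We describe an algorithm which uses only values of $F$ and evaluates convex $(1+\eta)$-Lipschitz functions $f,g$ with $|F-(f-g)|\le\varepsilon$. Its storage is polynomial in $\log(1/\varepsilon)$ and $1/\eta$. We also prove a matching hardness result. Let $n\ge2$, let $F$ be given by a piecewise linear straight-line program of length $s$, and let $\varepsilon=2^{-s}$. Then components with polynomially bounded Lipschitz constants can be evaluated in polynomial time if and only if P = PSPACE. By contrast, $F$ can be globally minimized to the same accuracy in polynomial time with an NP oracle.

**Key words.** Global optimization, d.c. programming, d.c. representation, polyhedral approximation, polynomial space, interactive proofs

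## 1. Introduction

Many methods of deterministic global optimization are designed for the problem

$$\text{glob min }(f(x)-g(x))\quad\text{s.t. }x\in D, \tag{P}$$

where $f,g$ are convex and $D$ is compact and convex. These methods need access to $f$ and $g$ separately. The prismatic algorithm of Horst, Phong, Thoai and de Vries (1991), for example, approximates $f$ by cutting planes and interpolates $g$ at the vertices of simplices. Its authors point out that the main obstacle to using the breadth of the d.c. class is to find $f$ and $g$ when only their difference is given. The present paper determines the complexity of this task.

The size of the components matters. If $g$ is $K$-Lipschitz, its interpolation error on a simplex of diameter $\delta$ is at most $K\delta$, so $K$ controls the quality of the bounds. We therefore use the following notion. Let $X=[0,1]^n$, where $n$ is fixed throughout. An *$\varepsilon$-representation of $F:X\to\mathbb R$ with constant $K$* is a pair of convex functions $f,g$ on $X$ which are $K$-Lipschitz in the Euclidean norm and satisfy

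$$|F(x)-f(x)+g(x)|\le\varepsilon\qquad(x\in X).$$

Let $\Delta_\varepsilon(F)$ be the least such constant. After scaling, the information that $F$ is d.c. takes the form $\Delta_0(F)\le1$.

The usual way to obtain a representation is to apply the closure rules of the d.c. class, which go back to Hartman (1959). By a *program of length $s$* we mean a list of $s$ expressions. Each is the constant 1, a variable, or one of

$$u+v,\qquad -u,\qquad u/2,\qquad \max\{u,v\},$$

where $u,v$ occur earlier in the list. The last expression is $F$. On $X$, both $|F|$ and the Lipschitz constant of $F$ are at most $2^s$. The rule

$$\max\{f_1-g_1,\,f_2-g_2\}=\max\{f_1+g_2,\,f_2+g_1\}-(g_1+g_2)$$

and the obvious rules for the other operations give an exact representation in $O(s)$ operations (cf. Griewank and Walther (2020)). Its constant can double at every step, and the resulting guarantee is only $2^s$.

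Better representations have been sought for several classes. Piecewise linear functions with explicitly listed pieces are treated by Kripfganz and Schulze (1987) and by Brandenburg, Grillo and Hertrich (2025). Polynomials are treated by Ferrer and Martínez-Legaz (2009) and by Ahmadi and Hall (2018). For the influence of the representation on the cost of optimization, see Kong and Lewis (2022) and Pirani (2026).

The closest negative results known to us are the following. Ahmadi and Hall (2018) show that it is NP-hard to decide whether a given representation of a quartic polynomial is undominated, when the number of variables is part of the input. Zheng and Rettinger (2005) show that a computable function of bounded variation need not have a computable exact Jordan decomposition. Neither result settles the cost of finding a reasonably good representation to a prescribed accuracy.

We measure accuracy by the number of binary digits. In this setting maximization corresponds to NP, integration to #P, and Lipschitz initial value problems to PSPACE (Ko and Friedman (1982), Friedman (1984), Kawamura (2010)). We place d.c. representation on this scale.

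(a) If $\Delta_0(F)\le1$, an $\varepsilon$-representation with constant $1+\eta$ can be evaluated from values of $F$ alone, in space polynomial in $\log(1/\varepsilon)$ and $1/\eta$ (Theorem 1).

(b) For $n\ge2$ and $0<\gamma<1/2$, it is PSPACE-complete to distinguish programs with $\Delta_0(F)\le1$ from programs with $\Delta_{2^{-s}}(F)>2^{s^\gamma}$ (Theorem 2).

(c) For $n\ge2$ and programs with $\Delta_0(F)\le1$, a $2^{-s}$-representation with polynomially bounded constant can be evaluated in polynomial time if and only if P = PSPACE. Moreover, unless PSPACE $=\Sigma_2^p$, such representations need not even have circuits of polynomial size (Theorem 3).

The minimum of a program over $X$ can be found within $2^{-s}$ in polynomial time with an NP oracle, by bisection on its values over a fine grid. Hence, under the usual complexity assumptions, bringing a problem into the form (P) with moderate constants is harder than solving it. The algorithm in (a) takes exponential time, and we make no claim for its practical efficiency.

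Section 2 outlines the method. Section 3 develops its basic operations, and Section 4 states the algorithm and proves (a). Section 5 proves (b) and (c). Two examples conclude the paper.

## 2. Outline of the Method

A representation could be sought by solving a convex program for the values and subgradients of $f$ and $g$ on a grid. That program has on the order of $\varepsilon^{-n}$ unknowns. To avoid storing them, we subdivide $X$ recursively and treat the cells one at a time. The difficulty is that representations found independently on different cells must fit together.

We join them by taking maxima, in the spirit of Richberg (1968). Adding the same affine function to $f$ and $g$ does not change their difference. Also, if two pairs have the same difference, then so does their componentwise maximum.

Let $h$ be a maximum of affine functions $\ell$, and consider the overlapping cells $\{h\le\ell+\tau\}$. Suppose each cell carries a representation, and all the second components are close to one reference function $r$, with error well below $\tau$. Add $\ell$ to both components on the cell of $\ell$. Near the boundary of that cell another pair is then strictly larger, so the maxima are convex.

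Thus the cells need to share only $h$ and $r$. The main point is that both can be given short descriptions at every level of the recursion. For this purpose $h$ is chosen close to a small multiple of a smoothed version of $f+g$. Since $f$ and $g$ are unknown, the algorithm searches over all short descriptions. We express this search as a game with $O(\log(1/\varepsilon))$ rounds.

The hardness proof uses the same gluing operation. A narrow pit in the graph of $F$ forces the horizontal slope of $f$ to increase. For pits side by side these increases add up. For pits above one another, a single increase serves both. A nested arrangement of pits therefore evaluates an expression built from sums and maxima, and such expressions describe interactive proofs.

## 3. Basic Operations

In Sections 3 and 4, $b$ and $1/\eta$ are positive integers, and $F$ is $2^b$-Lipschitz with $|F|\le2^b$. A deterministic oracle returns $F$ at any dyadic point to any requested number of digits.

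### 3.1. SMOOTHING

Let $\varphi$ be convex and 2-Lipschitz on $\mathbb R^n$. Put $\tilde X=[-2,3]^n$ and

$$\varphi^*(y)=\max\{y^Tz-\varphi(z):z\in\tilde X\}.$$

Let $\mu$ be the uniform probability measure on the ball $\|y\|\le3$. For $0<t\le1$ define

$$H_t(x)=t\ln\int\exp\frac{y^Tx-\varphi^*(y)}{t}\,d\mu(y). \tag{1}$$

This function is smooth, convex and 3-Lipschitz. Transforms of this kind underlie the entropic barrier of Bubeck and Eldan (2019). The bodies $M$ below play the role that Macbeath regions play in convex approximation (cf. Abdelkader and Mount (2026)).

We use the following form of the lemma of Borell (1974); see Brazitikos *et al.* (2014), Section 2.4. There is an absolute constant $C\ge1$ such that, for every log-concave probability measure and every affine function $Z$,

$$\mathbb E|Z|\le1/C\quad\text{implies}\quad\mathbb E\,e^{|Z|}\le2. \tag{2}$$

Fix a rational number $\kappa$ with $0<\kappa\le1/(64C^2)$.

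**LEMMA 1.** *(a) On $\tilde X$ we have $0\le\varphi-H_t\le t\,(1+n\ln(15\sqrt n/t))$.*

*(b) Let $T$ be the affine function tangent to $H_t$ at $x^0\in X$. There is a convex body $M=-M\subset[-1,1]^n$ such that*

$$\{x\in X:H_t(x)\le T(x)+\kappa t\}\subset x^0+M,\qquad H_t\le T+t\ \text{ on }x^0+2M.$$

*Proof.* (a) For $x\in\tilde X$ we have $y^Tx-\varphi^*(y)\le\varphi(x)$, hence $H_t(x)\le\varphi(x)$. Let $y^0$ be a subgradient of $\varphi$ at $x$, so that $\|y^0\|\le2$. Since $\tilde X$ has diameter $5\sqrt n$,

$$y^Tx-\varphi^*(y)\ge\varphi(x)-5\sqrt n\,\|y-y^0\|.$$

Restrict the integral in (1) to the ball $\|y-y^0\|\le t/(5\sqrt n)$. Its $\mu$-measure is $(t/(15\sqrt n))^n$, and the other inequality follows.

(b) Give $y$ the probability distribution whose density with respect to $\mu$ is proportional to $\exp((y^Tx^0-\varphi^*(y))/t)$. This distribution is log-concave. With $Z_v=(y-\mathbb Ey)^Tv/t$ we have

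$$H_t(x^0+v)-T(x^0+v)=t\ln\mathbb E\,e^{Z_v}.$$

Put $M=\{v\in[-1,1]^n:\mathbb E|Z_v|\le1/(2C)\}$. The second assertion follows from (2).

For the first, use $e^z\ge1+z+z_+^2/2$, where $z_+=\max\{z,0\}$. Since $\mathbb EZ_v=0$, we have $\mathbb E(Z_v)_+=\mathbb E|Z_v|/2$, and therefore

$$\mathbb E\,e^{Z_v}\ge1+(\mathbb E|Z_v|)^2/8.$$

If $x^0+v$ belongs to the set in question, then $v\in[-1,1]^n$ and $(\mathbb E|Z_v|)^2\le8(e^\kappa-1)\le16\kappa$. Hence $v\in M$. □

### 3.2. POLYHEDRAL APPROXIMATION

Let $M=-M$ be a convex body. The *deviation* of a convex function $u:\mathbb R^n\to\mathbb R$ on $(x^0,M)$ is

$$\max\{u(x^0+v)+u(x^0-v)-2u(x^0):v\in2M\}.$$

**LEMMA 2.** *Let this deviation be at most $\Omega$, where $\Omega>0$. Let $\emptyset\ne U\subset x^0+M$ and $\delta>0$. Then there are at most $(1+4\Omega/\delta)^n$ affine functions, each supporting $u$ at a point of $U$, whose maximum is at least $u-\delta$ on $U$.*

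*Proof.* After subtracting an affine function which supports $u$ at $x^0$, we have $0\le u\le\Omega$ on $x^0+2M$. Let $\|\cdot\|_M$ be the norm with unit ball $M$. Every subgradient $\zeta$ at a point of $x^0+M$ then satisfies $|\zeta^Tv|\le\Omega\|v\|_M$ for all $v$. For $x,x'\in U$ with subgradients $\zeta,\zeta'$ we obtain

$$u(x)-u(x')-\zeta'^T(x-x')\le(\zeta-\zeta')^T(x-x')\le2\Omega\|x-x'\|_M.$$

Take supporting functions at the points of a maximal $\delta/(2\Omega)$-separated subset of $U$. Comparison of volumes bounds their number. □

### 3.3. THE SUBDIVISION GAME

Set

$$c=\frac{\eta}{3b},\qquad t_j=64^{-j},\qquad\tau_j=\frac{c\kappa t_j}{2},\qquad\tau=\tau_{b+1},$$

$$\Lambda=\lceil1+n\ln(15\sqrt n/t_b)\rceil,\qquad N=\lceil2^{20}\Lambda/(c\kappa)\rceil^n.$$

Thus $N=O((b^2/\eta)^n)$. Let $B$ be a sufficiently large multiple of $b+\lceil\log_2(1/\eta)\rceil$, with a factor depending only on $n$.

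A *model* is a maximum of at most $N$ listed affine functions, called its *pieces*, whose coefficients are multiples of $2^{-B}$ of absolute value at most $2^B$. A model has a description of length polynomial in $b$ and $1/\eta$.

Divide $X$ into congruent closed dyadic cubes $Q$, as large as possible subject to having diameter at most $2^{-b}\tau/2$. One oracle call yields a rational number $F_Q$ with $|F-F_Q|\le\tau$ on $Q$.

Two players, the *builder* and the *opponent*, start from $U_0=X$. In round $j=1,\dots,b$ the builder names two models $h_j$ and $r_j$. The pieces of $h_j$ must have gradients of norm at most $3c$. The opponent then selects a piece $\ell_j$ of $h_j$, and we put

$$U_j=\{x\in U_{j-1}:h_j(x)\le\ell_j(x)+\tau_j\}. \tag{3}$$

In round $b+1$ the builder names two models $p,q$ whose pieces have gradients of norm at most 1. The builder wins if

$$\Big|q+\sum_{i=j+1}^b\ell_i-r_j\Big|\le\tau_j/8\quad\text{on }U_b\qquad(j=1,\dots,b), \tag{4}$$

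$$|F_Q-p+q|\le2\tau\quad\text{on }Q\cap U_b\qquad\text{for every }Q. \tag{5}$$

**LEMMA 3.** *If $\Delta_0(F)\le1$, the builder has a winning strategy.*

*Proof.* Write $F=f-g$ with convex 1-Lipschitz components and $g(0)=0$. Extend both components to convex 1-Lipschitz functions on $\mathbb R^n$. Apply (1) to $\varphi=f+g$, and put

$$H^j=H_{t_j},\qquad G^j=g+c\sum_{i=j+1}^bH^i\qquad(j=1,\dots,b).$$

If some cell becomes empty, the builder continues with zero functions and wins. Otherwise he maintains the following property before round $j$, for $j=1,\dots,b+1$.

$(*)$ There is a pair $(x^0,M)$ with $U_{j-1}\subset x^0+M$ on which $f$, $g$ and all $H^i$ with $j\le i\le b$ have deviation at most $6\Lambda t_{j-1}$.

For $j=1$ take $x^0=0$ and $M=[-1,1]^n$. All these functions are 3-Lipschitz, and $12\sqrt n\le6\Lambda$.

Suppose $(*)$ holds for some $j\le b$. Then $cH^j$ and $G^j$ have deviation at most $\Omega=12\Lambda t_{j-1}$. Apply Lemma 2 to each of them, with $U=U_{j-1}$ and $\delta=\tau_{j+1}/2$. Each application gives at most $N$ supporting functions.

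Truncate the coordinates of their gradients toward zero. Adjust their constant terms so that, on $X$, each rounded function lies below the original one by at most $\tau/2$. The choice of $B$ permits this, and gradient norms do not increase. We obtain permitted models with

$$0\le cH^j-h_j\le\tau_{j+1},\qquad0\le G^j-r_j\le\tau_{j+1}\qquad\text{on }U_{j-1}. \tag{6}$$

The piece chosen by the opponent satisfies $\ell_j\le cT$ on $X$, where $T$ is tangent to $H^j$ at a point of $X$. By (3) and (6),

$$0\le cH^j-\ell_j\le2\tau_j=c\kappa t_j\qquad\text{on }U_j. \tag{7}$$

Hence $H^j\le T+\kappa t_j$ on $U_j$. Lemma 1(b) gives a new pair $(x^0,M)$ with $U_j\subset x^0+M$, on which $H^j$ has deviation at most $2t_j$.

Since $x^0+2M\subset\tilde X$, Lemma 1(a) shows that $\varphi$ has deviation at most $2t_j+2\Lambda t_j$. Second differences of convex functions are nonnegative, so the same bound holds for $f$ and $g$. Another application of Lemma 1(a) bounds the deviation of $H^i$, $i>j$, by $2t_j+2\Lambda t_j+2\Lambda t_i$. This proves $(*)$ for $j+1$.

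In the last round the same approximation gives models with $0\le f-p\le\tau$ and $0\le g-q\le\tau$ on $U_b$. This implies (5). By (7) we also have, on $U_b$,

$$0\le G^j-q-\sum_{i=j+1}^b\ell_i\le2\sum_{i=j+1}^{b+1}\tau_i\le\frac{2\tau_j}{63}.$$

Together with (6) this gives (4). □

### 3.4. GLUING

Fix any winning strategy of the builder. It need not come from a global representation. For each of the finitely many plays $\pi$ which follow this strategy, let $U^\pi$ be the final cell, and put

$$f^\pi=p+\sum_{j=1}^b\ell_j,\qquad g^\pi=q+\sum_{j=1}^b\ell_j.$$

Every $x\in X$ belongs to some $U^\pi$, because the opponent may always choose a piece which is active at $x$. Define

$$\tilde f(x)=\max\{f^\pi(x):x\in U^\pi\},\qquad\tilde g(x)=\max\{g^\pi(x):x\in U^\pi\}. \tag{8}$$

**LEMMA 4.** *The pair $(\tilde f,\tilde g)$ is a $3\tau$-representation of $F$ with constant $1+\eta$. If $\pi$ attains the first maximum in (8) at $x$, every subgradient of $f^\pi$ at $x$ is a subgradient of $\tilde f$ on $X$. The same holds for $\tilde g$.*

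*Proof.* By (5),

$$|F-f^\pi+g^\pi|\le3\tau\qquad\text{on }U^\pi. \tag{9}$$

Both maxima in (8) run over the same plays. Hence $|F-\tilde f+\tilde g|\le3\tau$.

We claim that a play $\pi$ attaining either maximum at $x$ satisfies

$$h_j(x)-\ell_j(x)\le\tau_j/2\qquad(j=1,\dots,b). \tag{10}$$

Suppose this fails for some $j$. Let $\pi'$ agree with $\pi$ up to and including the builder's move in round $j$. From then on let the opponent choose pieces active at $x$. Then $x\in U^{\pi'}$. The two plays share $h_j$, $r_j$ and $\ell_1,\dots,\ell_{j-1}$. Applying (4) to both gives

$$g^{\pi'}(x)-g^\pi(x)\ge h_j(x)-\ell_j(x)-\tau_j/4>\tau_j/4.$$

By (9), also $f^{\pi'}(x)-f^\pi(x)>\tau_j/4-6\tau>0$. Thus $\pi$ attains neither maximum, and the claim follows.

Now fix $x$. By (10), the cell of each maximizing play contains a neighbourhood of $x$ in $X$. A cell which does not contain $x$ misses a neighbourhood of $x$, since it is closed. The remaining plays have strictly smaller values at $x$, and hence also near $x$.

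Consequently, near $x$, the function $\tilde f$ is the ordinary maximum of those $f^\pi$ which are maximizing at $x$. Each of them is convex with Lipschitz constant at most $1+3cb=1+\eta$. Since $X$ is convex, local convexity, the local Lipschitz bound and local subgradient inequalities extend to all of $X$. The same argument applies to $\tilde g$. □

## 4. The Algorithm

The input consists of $b$, $\eta$ and a rational point $x\in X$.

**Initialization**

Decide by depth-first search whether the builder has a winning strategy. If he has none, stop: $\Delta_0(F)>1$. Otherwise adopt the strategy which always takes the lexicographically first move leading to a winning position. Set two records to $-\infty$.

**Iteration** (one for each $(i_1,\dots,i_b)\in\{1,\dots,N\}^b$)

1. Generate the play $\pi$ in which the opponent takes piece number $i_j$ in round $j$. Recompute each move of the builder by depth-first search. If a requested piece does not exist, go to the next iteration.
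2. If $x\notin U^\pi$, go to the next iteration.
3. If $f^\pi(x)$ exceeds the first record, replace that record and store the gradient of an active piece. Do the same for $g^\pi(x)$ and the second record.

After the last iteration, return the records and the stored gradients.

**THEOREM 1.** *Let $n\ge1$ be fixed, and let $F$ be $2^b$-Lipschitz on $X$ with $|F|\le2^b$. The algorithm uses space polynomial in $b$, $1/\eta$ and the length of $x$. If it stops in the initialization, then $\Delta_0(F)>1$. Otherwise there is a $2^{-b}$-representation of $F$ with constant $1+\eta$, independent of $x$, whose exact values and subgradients at $x$ are returned.*

*Proof.* Correctness follows from Lemmas 3 and 4, since $3\tau\le2^{-b}$.

To bound a difference of two polyhedral convex functions from above on a polytope, one solves one linear program for each piece of the first function. Hence (4) can be checked in polynomial time, and so can (5) for a single cube. The cubes are enumerated with a counter of polynomial length.

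The game has $b+1$ rounds, and each move has polynomial length. A depth-first search stores only the current play, so it determines the winner from any position in polynomial space (cf. Chandra, Kozen and Stockmeyer (1981)). The iterations need one further play, a counter and the two records. □

## 5. Lower Bounds

We work in the plane. For $n>2$, the functions below are taken independent of $x_3,\dots,x_n$, and representations are restricted to $x_3=\dots=x_n=0$.

### 5.1. TREES OF SUMS AND MAXIMA

A *tree* of depth $m\ge5$ has as nodes the words $\nu\in\{-1,1\}^d$, $0\le d\le m$. The root is $\emptyset$, and the children of $\nu$ are written $\nu+$ and $\nu-$. Each level $d<m$ is declared a *sum level* or a *max level*.

A Boolean circuit assigns a value $A(\sigma)\in\{0,1\}$ to each leaf $\sigma$. For the other nodes put

$$A(\nu)=A(\nu+)+A(\nu-)\qquad\text{or}\qquad A(\nu)=\max\{A(\nu+),A(\nu-)\},$$

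according to the level of $\nu$.

By the theorem of Shamir (1992), which builds on Lund *et al.* (1992), every language $L$ in PSPACE has a polynomial-time interactive proof with public coins, perfect completeness and soundness error at most $1/2$. See Arora and Barak (2009), Chapter 8. For earlier uses of such proofs in hardness of approximation, see Condon *et al.* (1997).

Regard each coin as a sum level and each bit sent by the prover as a max level. The root value, divided by the number of coin sequences, is then the optimal acceptance probability. Stack $k$ copies of the tree, and accept when all copies accept. This raises the root value to the power $k$. For a word $w$ we obtain a tree $\mathcal T(w,k)$ with $R\ge k$ sum levels such that

$$A(\emptyset)=2^R\ \text{ if }w\in L,\qquad A(\emptyset)\le2^{R-k}\ \text{ if }w\notin L. \tag{11}$$

Its depth and circuit size are at most $k$ times a polynomial in $|w|$. The types of its levels depend only on $|w|$ and $k$, and leaf values are computable in polynomial time from $w$ and the leaf. By adding idle max levels we may assume $m\ge|w|+5$.

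### 5.2. THE FUNCTION OF A TREE

Put

$$\theta=2^{-4m},\qquad\lambda=\theta^3,\qquad a_d=\theta^2\lambda^d,\qquad\varepsilon_0=\theta a_m.$$

Note that $\lambda^{d+1}=\theta a_d$. Let $e(d)$ be the unit vector $e_1$ on sum levels and $e_2$ on max levels. Assign points to the nodes by

$$z^\emptyset=(\tfrac12,\tfrac12),\qquad z^{\nu\pm}=z^\nu\pm\lambda^{d+1}e(d)\qquad(\nu\text{ of depth }d).$$

Define

$$F(x)=-\sum_{\text{leaves }\sigma}A(\sigma)\,\big(a_m-|x_1-z_1^\sigma|-\theta|x_2-z_2^\sigma|\big)_+. \tag{12}$$

The closed set on which the bracket belonging to $\sigma$ is nonnegative will be called the *pit* of $\sigma$.

Let $\nu$ have depth $d<m$. In the maximum norm, all pits below a child of $\nu$ lie within

$$2\lambda^{d+2}+\theta\lambda^m<\lambda^{d+1}/2 \tag{13}$$

of that child's point. In particular, the pits are disjoint.

**LEMMA 5.** *Let the circuit have size $\Gamma$, and let $i$ be an integer with $0\le i\le m+2$. In polynomial time one can write a program for $2^{-i}F$ whose length $s$ satisfies $s=O(m^2+\Gamma)$ and $2^{i-s}\le\varepsilon_0$.*

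*Proof.* All necessary constants are produced by $O(m^2)$ halvings.

For $j=1,2$, start from $u=x_j-1/2$. Replace $u$ by $|u|-\lambda^{d+1}$ for each $d$ with $e(d)=e_j$, in increasing order. The final absolute value $\delta_j$ is the distance from $x_j$ to the set of $j$th coordinates of the leaf points. The leaf points form a product set. Hence $a_m-\delta_1-\theta\delta_2$ is the largest of the brackets in (12).

Next start from $v=x-z^\emptyset$, and for $d=0,\dots,m-1$ perform

$$v\leftarrow v/\lambda,\qquad\xi_d\leftarrow\max\{-1,\min\{1,2v^Te(d)\}\},\qquad v\leftarrow v-\xi_de(d).$$

On the pit of $\sigma$, the numbers $\xi_d$ are exactly the letters of $\sigma$, by (13). Feed them to the circuit, using $\pm1$ as truth values and negation, minimum and maximum as gates. If $\chi$ is the output, then everywhere

$$F=-\max\{0,\min\{\chi,\,a_m-\delta_1-\theta\delta_2\}\}.$$

Each division by $\lambda$ takes $O(m)$ doublings. Finally halve $i$ times, and pad the program to length at least $12m(m+1)+i$. □

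**LEMMA 6.** $\Delta_0(F)\le A(\emptyset)+1$.

*Proof.* Put $V_d=3^{m-d}\theta$, so that $\theta\le V_d<1/2$. For a node $\nu$ of depth $d$, let $F_\nu$ be the part of (12) belonging to the leaves below $\nu$, and let

$$N_\nu(x)=(A(\nu)+V_d)\,|x_1-z_1^\nu|+V_d\,|x_2-z_2^\nu|.$$

We construct convex functions $f_\nu,g_\nu$ on $\mathbb R^2$ such that

$$f_\nu-g_\nu=F_\nu,\qquad|f_\nu-N_\nu|\le a_d,\qquad|g_\nu-N_\nu|\le a_d. \tag{14}$$

At a leaf take $f_\sigma=N_\sigma$. If $A(\sigma)=0$, take $g_\sigma=N_\sigma$ as well. Otherwise take

$$g_\sigma(x)=\theta|x_1-z_1^\sigma|+\max\{a_m,\ |x_1-z_1^\sigma|+\theta|x_2-z_2^\sigma|\}.$$

Now let $\nu$ have depth $d<m$. Use coordinates $(u,u')$ centred at $z^\nu$, with $u$ in the direction $e(d)$. Write $\rho=\lambda^{d+1}$ and $V=V_{d+1}$. Then

$$N_\nu=\alpha|u|+\beta|u'|,\qquad N_{\nu\pm}=\alpha_\pm|u\mp\rho|+\beta_\pm|u'|.$$

On both kinds of level the coefficients satisfy $\alpha=\alpha_++\alpha_-+V$ and $\beta\ge\beta_\pm$. The functions

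$$c_\pm=(\beta-\beta_\pm)|u'|+\alpha_\mp(\rho\pm u)\pm Vu$$

are therefore convex. Define

$$f_\nu=\max\{f_{\nu+}+c_+,\ f_{\nu-}+c_-\},\qquad g_\nu=\max\{g_{\nu+}+c_+,\ g_{\nu-}+c_-\}.$$

For $u\ge0$ a direct calculation gives

$$(N_{\nu+}+c_+)-(N_{\nu-}+c_-)=2\alpha_+(u-\rho)_++2Vu.$$

For $u\ge\rho/2$ this is at least $\theta\rho\ge2a_{d+1}$. There the first entry attains both maxima, and so $f_\nu-g_\nu=F_{\nu+}=F_\nu$ by (13). The case $u\le-\rho/2$ is symmetric. For $|u|\le\rho/2$ both $F_{\nu+}$ and $F_{\nu-}$ vanish, so the two maxima coincide. This proves the identity in (14).

Moreover,

$$\max\{N_{\nu+}+c_+,\ N_{\nu-}+c_-\}=\alpha_+|u-\rho|+\alpha_-|u+\rho|+V|u|+\beta|u'|,$$

which differs from $N_\nu$ by at most $\alpha\rho$. Since $\alpha\le2^m+1$, we have

$$a_{d+1}+\alpha\rho=a_d(\lambda+\alpha\theta)\le a_d.$$

This completes (14).

A convex function on $\mathbb R^2$ which stays within a bounded distance of a $K$-Lipschitz function is itself $K$-Lipschitz. At the root we may take $K=A(\emptyset)+2V_0\le A(\emptyset)+1$. □

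### 5.3. READING THE TREE FROM A REPRESENTATION

Put $\omega=2^{3-2m}$. A real function $S$ on the nodes is a *certificate* if

$$\begin{aligned}S(\sigma)&\ge A(\sigma)-\omega&&\text{at the leaves},\\ S(\nu)&\ge S(\nu+)+S(\nu-)-\omega&&\text{on sum levels},\\ S(\nu)&\ge\max\{S(\nu+),S(\nu-)\}-\omega&&\text{on max levels}.\end{aligned} \tag{15}$$

The tree has fewer than $2^{m+1}$ nodes. By induction, every certificate therefore satisfies

$$S(\nu)\ge A(\nu)-2^{m+1}\omega\ge A(\nu)-\tfrac12. \tag{16}$$

For a function $f$ on $X$ and a node $\nu$ of depth $d$, put

$$S_f(\nu)=\frac{f(z^\nu+a_de_1)-2f(z^\nu)+f(z^\nu-a_de_1)}{2a_d}. \tag{17}$$

**LEMMA 7.** *Let $(f,g)$ be an $\varepsilon_0$-representation of $F$ with constant $K\le4^m$, and let $|\hat f-f|\le\varepsilon_0$ at the points occurring in (17). Then $|S_{\hat f}-S_f|\le2\theta$, and $S_{\hat f}$ is a certificate. In particular,*

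$$A(\emptyset)-\tfrac12\le\Delta_{\varepsilon_0}(F)\le\Delta_0(F)\le A(\emptyset)+1. \tag{18}$$

*Proof.* The first assertion follows from $\varepsilon_0\le\theta a_d$. We check (15) for $S_f$ with smaller losses.

At a leaf, $S_F(\sigma)=A(\sigma)$ and $S_g(\sigma)\ge0$. Hence $S_f(\sigma)\ge A(\sigma)-2\theta$.

On a max level, moving the centre in (17) from $z^\nu$ to $z^{\nu\pm}$ changes the quotient by at most $2K\theta$. By convexity, reducing the step from $a_d$ to $a_{d+1}$ cannot increase it. Hence $S_f(\nu)\ge S_f(\nu\pm)-2K\theta$.

On a sum level, let $[u,v]_f$ be the slope of the chord of $t\mapsto f(z^\nu+te_1)$ over $[u,v]$, and write $a=a_d$. The intervals used for the two children are disjoint and lie in $[-2\theta a,2\theta a]$. Chord slopes increase from left to right, so

$$2S_f(\nu+)+2S_f(\nu-)\le[2\theta a,a]_f-[-a,-2\theta a]_f.$$

The slopes on the right differ from $[0,a]_f$ and $[-a,0]_f$, respectively, by at most $4K\theta$. Hence $S_f(\nu)\ge S_f(\nu+)+S_f(\nu-)-4K\theta$.

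Each of these losses is at most $\omega/2$. Passing to $\hat f$ adds at most $6\theta\le\omega/2$, so $S_{\hat f}$ is a certificate.

Finally, $S_f(\emptyset)\le K$. Thus (16) gives $K\ge A(\emptyset)-1/2$ whenever $K\le4^m$, and for larger $K$ this inequality is trivial. Together with Lemma 6 this proves (18). □

### 5.4. COMPLETENESS

**THEOREM 2.** *Fix $n\ge2$ and $0<\gamma<1/2$. Given a program of length $s$, the promise problem of distinguishing*

$$\Delta_0(F)\le1\qquad\text{from}\qquad\Delta_{2^{-s}}(F)>2^{s^\gamma}$$

*is PSPACE-complete.*

*Proof.* The initialization of Section 4, with $b=s$ and $\eta=1$, distinguishes the two cases in polynomial space.

For hardness, let $L$ be in PSPACE, and let $F$ be the function of $\mathcal T(w,k)$. Apply Lemma 5 to

$$F'=2^{-i}F,\qquad i=R-k+1.$$

The length $s$ is at most $k^2$ times a polynomial in $|w|$. Since $2\gamma<1$, we can choose $k$ polynomially bounded in $|w|$ so that $s^\gamma\le k-2$.

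If $w\notin L$, then (11) and (18) give $\Delta_0(F')\le2^{-i}(2^{R-k}+1)\le1$. If $w\in L$, they give

$$\Delta_{2^{-s}}(F')\ge2^{-i}\big(2^R-\tfrac12\big)>2^{k-2}\ge2^{s^\gamma}.$$

Since PSPACE is closed under complements, this proves hardness. □

Theorem 2 concerns recognition. We now turn to functions which are already known to have a good representation.

A *construction with constant $K(s)$* is an algorithm with the following property. For each program of length $s$ with $\Delta_0(F)\le1$, there is a $2^{-s}$-representation $(f,g)$ with constant $K(s)$ such that the algorithm, given the program and a rational $x\in X$, returns $f(x)$ and $g(x)$ within $2^{-s}$. Exact representations are a special case.

**THEOREM 3.** *Fix $n\ge2$.*

*(a) Let $K(s)\ge2$ be any polynomial. A polynomial-time construction with constant $K(s)$ exists if and only if P = PSPACE.*

*(b) Let $0<\gamma<1/2$. Suppose that every program of length $s$ with $\Delta_0(F)\le1$ has a $2^{-s}$-representation $(f,g)$ with constant $2^{s^\gamma}$ such that a Boolean circuit of size polynomial in $s$ evaluates $f$ within $2^{-s}$ on $X\cap2^{-s}\mathbb Z^n$. Then PSPACE $=\Sigma_2^p$.*

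*Proof.* (a) Theorem 1, with $b=s$ and $\eta=1$, gives a construction with constant 2 which uses polynomial space and has output of polynomial length. If P = PSPACE, its output can be computed in polynomial time.

Conversely, suppose a polynomial-time construction exists. We impose its time bound on all inputs, with output zero when the bound is exceeded. Finitely many short inputs may be ignored in the two steps below.

*Step 1: P = NP.* Let $\Phi$ be a Boolean formula with $k$ variables. The set of pairs $(\Phi,y)$ in which $y$ is the lexicographically first satisfying assignment of $\Phi$ belongs to PSPACE.

Build a tree whose first $k$ levels are sum levels, and attach $\mathcal T((\Phi,y),k)$ to the node $y$. Let $R$ be the number of sum levels in each attached tree, and let $m$ be the total depth. At most one attached tree has value $2^R$, and all others have value at most $2^{R-k}$. Hence the root value is at most $2^{R+1}$.

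By Lemma 6, the function $F$ of this tree satisfies $\Delta_0(2^{-R-2}F)\le1$. Apply the construction to the program supplied by Lemma 5, and multiply the results by $2^{R+2}$. We obtain values $\hat f$ of the first component $f$ of an $\varepsilon_0$-representation of $F$, with error at most $\varepsilon_0$. Its constant is $2^{R+2}K(s)$, which is at most $4^m$ for long formulas. So Lemma 7 applies.

Descend through the first $k$ levels. At each level retain those children of retained nodes which satisfy $S_{\hat f}(\nu)\ge2^{R-1}$. If $\Phi$ is satisfiable, its first satisfying assignment and all ancestors of that node have value at least $2^R$. By (16) they are retained.

At any depth $d\le k$, the intervals used in (17) are disjoint and lie on one horizontal line. Convexity gives

$$\sum_{\nu\text{ of depth }d}S_f(\nu)\le2^{R+2}K(s).$$

All terms are nonnegative, and each retained node contributes at least $2^{R-1}-2\theta\ge2^{R-2}$. Hence at most $16K(s)$ nodes are retained at each depth. Testing those retained at depth $k$ decides satisfiability in polynomial time.

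*Step 2: PSPACE $\subset$ NP.* Let $L$ be in PSPACE. Take the program for $F'=2^{-i}F$ from the proof of Theorem 2, with $\gamma=1/3$. For long words, $K(s)\le2^{s^\gamma}\le2^{k-2}$. Run the construction on this program, whether or not $\Delta_0(F')\le1$, and let $\hat f$ be $2^i$ times its first output. We claim that

$$w\notin L\quad\Longleftrightarrow\quad S_{\hat f}\text{ is a certificate and }S_{\hat f}(\emptyset)<2^R-\tfrac12. \tag{19}$$

If $w\notin L$, then $\Delta_0(F')\le1$, and the rescaled representation has constant at most $2^i2^{k-2}=2^{R-1}$. By Lemma 7, $S_{\hat f}$ is a certificate with root value at most $2^{R-1}+2\theta$. If $w\in L$, then (11) and (16) exclude every certificate with root value below $2^R-1/2$. This proves (19).

A failure of the right side of (19) is witnessed by a single node and can be checked in polynomial time. Hence $L$ belongs to NP. Together with Step 1 this gives P = PSPACE.

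(b) Use the reduction of Theorem 2 with the given $\gamma$. By the padding in Lemma 5, all points in (17) belong to $2^{-s}\mathbb Z^2$. As in Step 2, $w\notin L$ holds if and only if there is a circuit of polynomial size whose output, multiplied by $2^i$, satisfies the right side of (19). This condition has one existential quantifier, over circuits, followed by one universal quantifier, over nodes. Hence the complement of every language in PSPACE belongs to $\Sigma_2^p$. □

## 6. Illustrative Examples

**EXAMPLE 1.** Let $m=2k+1\ge5$, and let sum and max levels alternate, beginning and ending with a sum level.

In a first tree, a leaf has value 1 when each letter on a max level equals the preceding letter. The root value is $2^{k+1}$. In a second tree, a leaf has value 1 when each letter on a max level equals the following letter. The root value is 2.

The corresponding functions $F_1$ and $F_2$ both have $2^{k+1}$ nonzero pits, with the same shape, depth and abscissae. They have the same minimum value and the same Lipschitz constant. Only the ordinates of the pits differ, and by less than $4\lambda^2$. Nevertheless, (18) gives

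$$\Delta_0(F_1)\ge2^{k+1}-\tfrac12,\qquad\Delta_0(F_2)\le3.$$

**EXAMPLE 2.** Let $n=1$, and let $F$ be a program of length $s$ with $\Delta_0(F)\le1$. Let $\bar F$ interpolate $F$ linearly at the points $z_i=i\,2^{-s-1}$, and let $J_i$ be the jump of its slope at an interior point $z_i$. Put

$$g(x)=-x+\sum_i(-J_i)_+\,(x-z_i)_+,\qquad f=\bar F+g.$$

Interpolating the components of an exact representation shows that $\sum_i(-J_i)_+\le2$. Thus $(f,g)$ is a $2^{-s}$-representation with constant 3.

Evaluating it requires one sum of exponentially many easily computed terms, which can be done in polynomial time with a #P oracle. So in one variable the construction reduces to counting. By Theorems 1 and 3, in every fixed dimension $n\ge2$ it has the complexity of polynomial space.
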